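# Semidefinite Lifts of Convex Sets and the Limits of Constraint Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semidefinite programming, a failure of the Slater condition can always be repaired by reformulating the feasible set. We show that this is false for constraint nondegeneracy, even when all exact semidefinite lifts, of any size, are admitted.

(i) For rational $p>1$ and $d\ge2$, the unit $\ell_p$-ball in $\mathbb R^d$ has a lift that is nondegenerate at every feasible point if and only if $p\ge4/3$. For $d=2$ we find the least degeneracy of a strictly feasible lift. In contrast, every convex body with a Nash boundary of positive curvature has a nondegenerate lift.

(ii) The positive semidefinite matrices with sparsity graph $G$ and trace at most one have a nondegenerate lift if and only if $G$ is chordal. If $G$ has a chordless cycle of length at least five, then some strictly feasible completion problem on $G$ has no nondegenerate lift.

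(iii) For the assignment, perfect matching and spanning tree polytopes, the least size of a nondegenerate lift equals the number of vertices.

**Key words:** Chordal graph, constraint nondegeneracy, extension complexity, matrix completion, semidefinite programming.

**AMS subject classifications.** 90C22, 90C31, 52A20, 15A83

## 1 Introduction

Constraint nondegeneracy is a standard hypothesis in the stability theory of *semidefinite programming* (SDP) and in the convergence analysis of Newton-type methods [2, 5, 15, 25]. It holds for generic data [2]. The data of a structured problem are not generic, however, and it is important to know which structures guarantee the condition.

For the positive semidefinite completion problem, Qi [14] found the answer. Nondegeneracy holds at all positive semidefinite completions of all $G$-partial positive definite matrices exactly when the graph $G$ is *chordal*, that is, has no chordless cycle of length at least four. Degenerate data on other graphs are studied in [22].

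These results concern one particular description of the feasible set. For the Slater condition, the description is the only source of trouble, because facial reduction always produces an equivalent strictly feasible problem [7]. In this paper we ask whether constraint nondegeneracy can also be restored by reformulation.

To make the question precise, let $\mathcal S=\mathcal S^{n_1}\times\cdots\times\mathcal S^{n_r}$ be a space of block diagonal symmetric matrices, and let $\mathcal S_+$ be its positive semidefinite cone. Consider

$$\mathcal C:=\{X\in\mathcal S_+ \mid \mathcal A(X)=b\},\tag{1}$$

where $\mathcal A:\mathcal S\to\mathbb R^m$ is linear and surjective. A *lift* of a compact convex set $K\subset\mathbb R^d$ is a system (1) with a positive definite solution, together with a linear map $\pi$ such that $\pi(\mathcal C)=K$. Its *size* is $N:=n_1+\cdots+n_r$. Inequalities and free variables fit this form after adding slack blocks and eliminating variables.

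A lift turns every linear optimization problem over $K$ into an SDP. We call it *nondegenerate* if constraint nondegeneracy holds at every point of $\mathcal C$.

The existence and size of lifts have been studied extensively [3, 9, 11, 19]. For example, every compact convex semialgebraic set in the plane has a lift [18]. The closest work to ours is that of Kaibel and Walter [13], who proved exponential lower bounds for nondegenerate *linear* programming lifts of polytopes. There, existence is never in doubt, since every polytope is an image of a simplex. We are not aware of an earlier study of nondegenerate semidefinite lifts. Our results are of three kinds.

*Curvature.* A lift of bounded degeneracy limits how sharply the boundary of $K$ can bend (Theorem 3.2), and the limit is attained. For rational $p>1$ and $d\ge2$, the $\ell_p$-ball in $\mathbb R^d$ has a nondegenerate lift exactly when $p\ge4/3$. For $d=2$, the least degeneracy of a lift (Definition 2.1) is

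$$\max\Big\{0,\ \Big\lceil\log_2\frac p{p-1}\Big\rceil-2\Big\}$$

(Theorem 3.5). Thus unavoidable degeneracy is unbounded already in the plane. On the positive side, every convex body with a Nash boundary of positive curvature has a nondegenerate lift (Theorem 3.6). For such bodies this adds nondegeneracy to the existence results of Helton and Nie [11] and Scheiderer [20].

*Chordality.* If $G$ has a chordless cycle of length at least five, there is a strictly feasible completion problem on $G$ whose degeneracy survives every reformulation (Theorem 4.1). We also obtain a characterization of chordal graphs that does not refer to any particular formulation (Theorem 4.2). Raghunathan and Knyazev [16] observed that the usual clique decomposition of a sparse SDP can destroy nondegeneracy. Theorem 4.3 shows that, for the completable partial matrices of trace one on a connected graph, every formulation with small blocks does so.

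*Size.* For a polytope whose edges are linked by triangles, the smallest nondegenerate lift is the one that lists all vertices (Theorem 5.1). This gives size exactly $n!$ for the assignment polytope, and exactly $\binom nk$ for the convex hull of the rank-$k$ orthogonal projections. For a truncated epigraph of the $\ell_\infty$-norm, we also show that an accurate approximate lift is either exponentially large or nearly degenerate (Theorem 5.5).

Section 2 contains the basic lemmas. Sections 3, 4 and 5 treat the three topics in turn, and Section 6 lists what remains open.

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(XY)$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and a star denotes an adjoint or a dual space. The support function of $K$ is $h(c)=\max_{x\in K}\langle c,x\rangle$. The normal cone at $x\in K$ is $\mathcal N_K(x)=\{c\mid\langle c,x\rangle=h(c)\}$. The letter $\gamma$ denotes a positive constant that may change from line to line.

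## 2 Constraint Nondegeneracy of Lifts

A point $X\in\mathcal C$ is constraint nondegenerate if $\mathcal A(\operatorname{lin}T_{\mathcal S_+}(X))=\mathbb R^m$, where $\operatorname{lin}T_{\mathcal S_+}(X)$ is the lineality space of the tangent cone [2, 5]. The orthogonal complement of this lineality space is $\{Z\in\mathcal S\mid ZX=0\}$. Hence the following number is the codimension of $\mathcal A(\operatorname{lin}T_{\mathcal S_+}(X))$.

**Definition 2.1** *The degeneracy of $X\in\mathcal C$ is*
$$\delta(X):=\dim\{y\in\mathbb R^m\mid\mathcal A^*(y)X=0\}.$$
*The degeneracy of a lift is $\max_{X\in\mathcal C}\delta(X)$. If $K$ has a lift, $\delta(K)$ is the least degeneracy of a lift of $K$.*

If $K\ne\{0\}$, then $b\neq0$ in any lift, so every affine map agrees on $\mathcal C$ with a linear one. We may therefore translate $K$ freely. The first lemma collects standard facts; see also [12].

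**Lemma 2.2** *The function $\delta$ is upper semicontinuous on $\mathcal C$. A convex combination of points $X_i\in\mathcal C$ with positive weights has degeneracy at most $\min_i\delta(X_i)$. If (1) has a nondegenerate solution, it has a positive definite solution.*

**Proof.** The first claim holds because $y\mapsto\mathcal A^*(y)X$ depends continuously on $X$. The second holds because the range of the combination contains the range of each $X_i$.

If there is no positive definite solution, separation gives $y\ne0$ with $\mathcal A^*(y)\succeq0$ and $b^Ty\le0$. Then $\mathcal A^*(y)X=0$ for all $X\in\mathcal C$. □

Given a lift of $K$, put $Z(c,y):=\mathcal A^*(y)-\pi^*(c)$. We call $Z=Z(c,y)$ a *multiplier* for $c$ if $Z\succeq0$ and $b^Ty=h(c)$. By strict feasibility, every $c$ has a multiplier. Each multiplier satisfies

$$\langle Z,X\rangle=h(c)-\langle c,\pi X\rangle\qquad\text{for all }X\in\mathcal C.\tag{2}$$

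Taking $X\succ0$ shows that the multipliers stay bounded when $c$ does.

**Lemma 2.3** *Let $X$ be a point of a lift of $K$, and let $x=\pi X$ and $k=\delta(X)$. There are a subspace $L\subset\mathbb R^d$ and a linear map $M:L\times\mathbb R^k\to\mathcal S$ such that*
$$\mathcal N_K(x)=\{c\in L\mid M(c,t)\succeq0\text{ for some }t\in\mathbb R^k\}.$$
*If $k=0$, then each $c\in\mathcal N_K(x)$ has the unique multiplier $M(c)$, and every face of every linear section of $\mathcal N_K(x)$ is exposed.*

**Proof.** By (2) and weak duality, $c\in\mathcal N_K(x)$ if and only if some $y$ satisfies $Z(c,y)\succeq0$ and $Z(c,y)X=0$. These matrices $Z(c,y)$ are then exactly the multipliers for $c$.

Let $L$ consist of those $c$ for which the linear equation $Z(c,y)X=0$ is solvable. Its solutions are a linear function of $c$ plus an arbitrary element of a fixed $k$-dimensional space. This defines $M$. The last claim follows because all faces of the solution set of a linear matrix inequality are exposed [17]. □

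We will twice use the following fact about a cone $\{u\mid M(u)\succeq0\}$ with nonempty interior, where $M$ is linear. After the common kernel of the matrices $M(u)$ has been deleted, block by block, $M$ is positive definite in the interior of the cone and singular on its boundary.

The next lemma is our tool for constructing lifts. It allows us to discard the points of high degeneracy.

**Lemma 2.4** *Suppose a lift of $K$ contains a compact set $T$ such that $\operatorname{conv}\pi(T)=K$ and $\delta\le k$ on $T$. Then $\delta(K)\le k$.*

**Proof.** By Lemma 2.2 we may assume that $T$ is convex, and $\delta\le k$ holds on a neighbourhood of $T$ in $\mathcal C$. Choose a polytope $P=\{X\in\mathcal S\mid\langle B_l,X\rangle\le\beta_l\text{ for all }l\}$ with $T\subset\operatorname{int}P$ and $\delta\le k$ on $\mathcal C\cap P$. These properties persist under small changes of $\beta$.

Partition the semialgebraic set $\mathcal C$ into finitely many smooth manifolds [4]. By Sard's theorem we can choose $\beta$ so that, for each index set $I$, the vector $\beta_I$ is a regular value of $X\mapsto(\langle B_l,X\rangle)_{l\in I}$ on each of these manifolds.

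Add the inequalities of $P$ to (1), with $1\times1$ slack blocks. The new system is strictly feasible and its image is $K$. Let $X$ be a feasible point with active set $I$. Its degeneracy is the dimension of the space of pairs $(y,\mu)$ satisfying
$$\Big(\mathcal A^*(y)+\sum_{l\in I}\mu_lB_l\Big)X=0.$$
Let $V$ be tangent at $X$ to the manifold containing $X$. Then $\mathcal A(V)=0$ and $V\in\operatorname{lin}T_{\mathcal S_+}(X)$, so $\sum_{l\in I}\mu_l\langle B_l,V\rangle=0$. Regularity forces $\mu=0$. The degeneracy is therefore still $\delta(X)\le k$. □

## 3 Constraint Nondegeneracy and Curvature

We begin with a form of Sturm's error bound [24]. We include the proof because the exact exponent matters.

**Lemma 3.1** *Let $M$ be an affine map from an affine space $U$ of dimension at most $m$ to a space of symmetric matrices. Suppose $F:=\{u\mid M(u)\succeq0\}\ne\emptyset$. For $(u,\eta)$ in any bounded subset of $U\times[0,\infty)$,*
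$$M(u)\succeq-\eta I\quad\Longrightarrow\quad\operatorname{dist}(u,F)\le\gamma\,\eta^{2^{-m}}.$$

**Proof.** We use induction on $m$, the case $m=0$ being trivial. Delete the common kernel of all $M(u)$. If $M(u_0)\succeq\rho I$ for some $u_0$ and $\rho>0$, then $(\rho u+\eta u_0)/(\rho+\eta)\in F$, and the distance is at most $\gamma\eta$.

Otherwise, separation gives a nonzero $Y\succeq0$ with $\langle Y,M(u)\rangle\le0$ on $U$. This affine function is constant, and it vanishes because $F\neq\emptyset$. Hence $\langle Y,M(u)+\eta I\rangle=\eta\operatorname{tr}Y$. For positive semidefinite $A$ and $B$ we have

$$\|AB\|^2\le\|A\|_2\|B\|_2\langle A,B\rangle.\tag{3}$$

It follows that $\|M(u)Y\|\le\gamma\sqrt\eta$.

The affine space $U':=\{u\mid M(u)Y=0\}$ contains $F$, and it is proper because there is no common kernel. The point $u$ lies within $\gamma\sqrt\eta$ of some $u'\in U'$, and $M(u')\succeq-\gamma\sqrt\eta\,I$. Now apply the induction hypothesis to $u'$ in $U'$. □

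**Theorem 3.2** *Let $X$ be a point of a lift of $K$ with $\delta(X)\le k$. Let $x=\pi X$, $c_0\in\mathcal N_K(x)$ and $c_1\in\mathbb R^d$, and put*
$$\varphi(\varepsilon):=h(c_0+\varepsilon c_1)-\langle c_0+\varepsilon c_1,x\rangle.$$
*If $\varphi(\varepsilon)>0$ for all $\varepsilon>0$, then there is $\kappa>0$ such that $\varphi(\varepsilon)\ge\kappa\,\varepsilon^{2^{k+2}}$ for all small $\varepsilon>0$.*

**Proof.** For $u=(\varepsilon,y)$ write $Z(u)=Z(c_0+\varepsilon c_1,y)$. The affine space $U:=\{u\mid Z(u)X=0\}$ has dimension at most $k+1$. Let
$$F:=\{(\varepsilon,y)\in U\mid Z(\varepsilon,y)\succeq0,\ \varepsilon\ge0\}.$$
This set is nonempty because $c_0\in\mathcal N_K(x)$. Each of its points has $\varphi(\varepsilon)=0$, and hence $\varepsilon=0$.

For small $\varepsilon>0$, choose $u_\varepsilon=(\varepsilon,y_\varepsilon)$ so that $Z(u_\varepsilon)$ is a multiplier for $c_0+\varepsilon c_1$. These points are bounded. By (2) and (3), $\|Z(u_\varepsilon)X\|\le\gamma\sqrt{\varphi(\varepsilon)}$. Thus $u_\varepsilon$ lies within $\gamma\sqrt{\varphi(\varepsilon)}$ of a point of $U$, and that point violates the inequalities defining $F$ by at most $\gamma\sqrt{\varphi(\varepsilon)}$. Lemma 3.1 gives
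$$\varepsilon\le\operatorname{dist}(u_\varepsilon,F)\le\gamma\,\varphi(\varepsilon)^{2^{-(k+2)}}.\qquad\square$$

**Example 3.3** (Moment problems) Let $K=\operatorname{conv}\{(t,t^2,\dots,t^d)\mid|t|\le1\}$ with $d$ even. Take $x=0$, $c_0=-e_d$ and $c_1=e_{d-1}$. For small $\varepsilon$, the function $\varphi(\varepsilon)=\max_t(\varepsilon t^{d-1}-t^d)$ is a positive multiple of $\varepsilon^d$. Hence $\delta(K)\ge\log_2d-2$. In particular, for even $d\ge6$ no SDP formulation of this moment body is nondegenerate.

We now show that Theorem 3.2 is sharp for every $k$. Our lifts are built from certificates of nonnegativity.

Let $M:\Omega\to\mathcal S_+$ be a map on a set $\Omega$, and let $W$ be the space of functions spanned by its entries. A *certificate* of $f\in W$ is a matrix $X\in\mathcal S_+$ with $\langle X,M\rangle=f$. For $\lambda\in W^*$, define $\lambda(M)$ entrywise, and put
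$$\Lambda(X):=\{\lambda\in W^*\mid\lambda(M)X=0\}.$$
We need two observations.

(a) Let $f_0\in W$ and let $W_1\subset W$ be a subspace. The condition $\langle X,M\rangle\in f_0+W_1$ is a system of the form (1). Its adjoint is the injective map $\lambda\mapsto\lambda(M)$ on the functionals that vanish on $W_1$. Thus $\delta(X)=\dim\{\lambda\in\Lambda(X)\mid\lambda(W_1)=0\}$.

(b) Suppose one block of $M$ is $w\,vv^T$, where $w\ge0$ is a function and $v$ is a vector of functions. If $\xi$ lies in the range of the corresponding block of $X$, then $\lambda(w\,v_i\,\xi^Tv)=0$ for all $i$ and all $\lambda\in\Lambda(X)$.

For $q>1$ and $s\in[-1,1]$, define the nonnegative function
$$F_s(c):=|c|^q-q\operatorname{sgn}(s)|s|^{q-1}c+(q-1)|s|^q,\qquad c\in[-1,1].$$

**Lemma 3.4** *Let $q>1$ be rational and $k=\max\{0,\lceil\log_2q\rceil-2\}$. There is a map $M$ on $[-1,1]$ with $1,c,|c|^q\in W$, and a compact set $\Gamma$ of pairs $(s,X)$, in which every $s\in[-1,1]$ occurs and $X$ is a certificate of $F_s$. For $(s,X)\in\Gamma$ the following hold.*

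*(i) If $s\ne0$, the only $\lambda\in\Lambda(X)$ with $\lambda(c)=0$ is zero.*

*(ii) If $s=0$, then $\dim\{\lambda\in\Lambda(X)\mid\lambda(1)=\lambda(c)=0\}\le k$.*

**Proof.** Write $q=2^jr$ with an integer $j\ge0$ and $1<r\le2$, so that $k=\max\{0,j-1\}$. Put $z=|c|^{2^j}$ and $\zeta=|s|^{2^j}$. Then
$$F_s=B_s+r\zeta^{r-1}D_s,\qquad B_s:=z^r-r\zeta^{r-1}z+(r-1)\zeta^r,$$
where
$$D_s:=\begin{cases}|c|-\operatorname{sgn}(s)c,&j=0,\\[2pt] \sum_{i=0}^{j-1}2^{j-1-i}s^{2^j-2^{i+1}}\big(c^{2^i}-s^{2^i}\big)^2,&j\ge1.\end{cases}$$
Indeed, the sum telescopes to $z-2^js^{2^j-1}c+(2^j-1)\zeta$.

*Step 1: the term $D_s$.* If $j=0$, use the $1\times1$ blocks $|c|-c$ and $|c|+c$. If $j\ge1$, use the blocks $vv^T$ with $v=(1,c^{2^i})$ for $0\le i<j$. The formulas above give a certificate of $r\zeta^{r-1}D_s$ that is continuous in $s$.

*Step 2: the term $B_s$.* If $r=2$, then $B_s=(z-\zeta)^2$. We use the block $v_0v_0^T$ with $v_0=(1,z)$.

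Suppose $r<2$. Write $r=2a/m$ with positive integers $a,m$ and $a$ even, so that $a<m<2a$. Put $t=z^{1/m}$, $\sigma=\zeta^{1/m}$ and $\theta=(m-a)/a\in(0,1)$. Direct expansion gives
$$B_s=(r-1)(t^a-\sigma^a)^2+t^aG,\qquad G:=r\big(\theta t^a+(1-\theta)\sigma^a-t^{m-a}\sigma^{2a-m}\big).$$
By the arithmetic-geometric mean inequality, the binary form $G$ is positive for distinct $t,\sigma\ge0$. It has a zero of order exactly two along $t=\sigma>0$. Therefore $G\ge\gamma^{-1}(t-\sigma)^2(t+\sigma)^{a-2}$.

For $a\le i\le2a$, define the polynomial $H_i$ by
$$t^aH_i=(t^i-\sigma^i)^2-\sigma^{2(i-a)}(t^a-\sigma^a)^2.$$
It equals $(t-\sigma)^2$ times a form of degree $2i-a-2\ge a-2$. Hence $|H_i|\le\gamma G$ on $[0,1]^2$. For a small fixed $\rho>0$, write

$$B_s=\rho\sum_{i=a}^{2a}(t^i-\sigma^i)^2+\Big(r-1-\rho\sum_{i=a}^{2a}\sigma^{2(i-a)}\Big)(t^a-\sigma^a)^2+t^a\Big(G-\rho\sum_{i=a}^{2a}H_i\Big).\tag{4}$$

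Both expressions in large parentheses are nonnegative on $[0,1]^2$. The first two terms of (4) give a certificate, continuous in $s$, in the block $v_0v_0^T$ with $v_0=(1,t^a,t^{a+1},\dots,t^{2a})$.

The last parenthesis has degree at most $3a$ in $t$. By the Markov–Lukács theorem it equals $S_0+t(1-t)S_1$, where $S_0$ and $S_1$ are sums of squares of degrees at most $3a$ and $3a-2$. Accordingly, we add two blocks of monomials in $t$, with weights $t^a$ and $t^{a+1}(1-t)$. Their entries lie in $\operatorname{span}\{t^a,\dots,t^{4a}\}$.

In both cases, every entry used in Step 2 lies in the span $W_0$ of the entries of $v_0v_0^T$, and $W_0$ contains $1$, $z$ and $z^r$.

Let $\Gamma$ consist of all the certificates just described, allowing any positive semidefinite Gram matrices for $S_0$ and $S_1$. This set is closed. It is also bounded, as one sees by integrating $S_0+t(1-t)S_1$ over $[0,1]$.

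*Step 3: the space $\Lambda(X)$.* Let $\lambda\in\Lambda(X)$. Observation (b), applied to $v_0v_0^T$, gives $\lambda(f\,(g-g(s)))=0$ for all entries $f,g$ of $v_0$. Therefore

$$\lambda(f)=\lambda(1)f(s)\qquad\text{for all }f\in W_0.\tag{5}$$

The space $W$ is spanned by $W_0$, by $c$, and by the $k$ functions $c^{2^i}$ with $1\le i<j$. This proves (ii).

If $s\ne0$ and $j\ge1$, all weights in Step 1 are positive, and (b) gives $\lambda(c^{2^i})=\lambda(1)s^{2^i}$ for $0\le i<j$. If $s\neq0$ and $j=0$, it gives $\lambda(c)=\operatorname{sgn}(s)\lambda(|c|)=\lambda(1)s$. In either case (5) holds on all of $W$. Then $\lambda(c)=0$ forces $\lambda=0$, which proves (i). □

**Theorem 3.5** *Let $p>1$ be rational, let $d\ge2$, and let $K$ be the unit $\ell_p$-ball in $\mathbb R^d$. Put $q=p/(p-1)$ and $k=\max\{0,\lceil\log_2q\rceil-2\}$. Then*
$$k\le\delta(K)\le(d-1)k.$$
*In particular, $K$ has a nondegenerate lift if and only if $p\ge4/3$, and $\delta(K)=k$ when $d=2$.*

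**Proof.** Take $x=c_0=e_1$ and $c_1=e_2$ in Theorem 3.2. Then $\varphi(\varepsilon)=(1+\varepsilon^q)^{1/q}-1\le\varepsilon^q$. Hence $q\le2^{\delta(K)+2}$, which is the lower bound.

For the upper bound, take $M$ from Lemma 3.4. Consider all $X_1,\dots,X_d\succeq0$ such that, for some $x,\tau\in\mathbb R^d$,

$$\langle X_i,M\rangle=|c|^q-qx_ic+(q-1)\tau_i\quad(i=1,\dots,d),\qquad\sum_i\tau_i=1.\tag{6}$$

The vector $x$ is a linear function of $(X_1,\dots,X_d)$, which we take as $\pi$.

The functions in (6) are nonnegative on $[-1,1]$. Minimizing over $c$ gives $\tau_i\ge|x_i|^p$ if $|x_i|\le1$, and $\tau_i>1$ otherwise. Hence $x\in K$.

Let $T$ consist of the tuples with $(s_i,X_i)\in\Gamma$ for some $s$ with $\sum_i|s_i|^q=1$. This set is compact, satisfies (6), and is mapped onto the unit $\ell_p$-sphere. As in (a), the degeneracy of such a tuple is the dimension of the space of $(\lambda_1,\dots,\lambda_d)$ with
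$$\lambda_i\in\Lambda(X_i),\qquad\lambda_i(c)=0,\qquad\lambda_1(1)=\cdots=\lambda_d(1).$$
By Lemma 3.4(i), $\lambda_i=0$ whenever $s_i\ne0$. There is at least one such index, so all $\lambda_i(1)$ vanish. By (ii), each of the at most $d-1$ other indices contributes at most $k$ dimensions.

A tuple with all $s_i\neq0$ is nondegenerate, so (6) is strictly feasible by Lemma 2.2. Lemma 2.4 completes the proof. □

The next result shows that, in any dimension, there is no obstruction when the boundary is regular. A *Nash* manifold is a semialgebraic real analytic manifold.

**Theorem 3.6** *Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body whose boundary is a Nash hypersurface with positive principal curvatures. Then $K$ has a nondegenerate lift.*

**Proof.** Assume $0\in\operatorname{int}K$. The boundary $\Omega_0$ of the polar body is also a Nash hypersurface with positive principal curvatures, and $K=\{x\mid\langle x,c\rangle\le1\text{ for all }c\in\Omega_0\}$.

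*Step 1: an algebraic model.* By the Artin–Mazur theorem [4, Thm. 8.4.4], there are a nonsingular real algebraic set $V$ and an open subset $V'\subset V$ that a coordinate projection maps diffeomorphically onto $\Omega_0$. In particular, $V'$ is compact.

Take a box $\Delta_0\supset V'$. By polynomial approximation, choose a polynomial $g$ that is positive on $V'$ and negative on $(V\setminus V')\cap\Delta_0$. Adjoin a variable $w$ and the equation $w^2=g$, and put $\Delta=\Delta_0\times[0,R]$ with $R$ large.

We obtain a polynomial map $f$ with the following properties. The set $\Omega:=\{z\in\Delta\mid f(z)=0\}$ is a manifold with tangent spaces $\ker Df(z)$, and a linear map $z\mapsto c(z)$ sends $\Omega$ diffeomorphically onto $\Omega_0$.

For $s\in\Omega$, let $x(s)\in\partial K$ satisfy $\langle x(s),c(s)\rangle=1$. The affine function $\ell_s(z):=1-\langle x(s),c(z)\rangle$ is positive on $\Omega\setminus\{s\}$. At $s$ it vanishes, and its Hessian on $\Omega$ is positive definite.

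*Step 2: a positive definite remainder.* Since $Df$ has constant rank on $\Omega$, there is a continuous $\mu(s)$ such that $\ell_s-\mu(s)^Tf$ has zero gradient at $s$. Put $u=z-s$. As in [11], Taylor's formula with integral remainder gives
$$\ell_s(z)-\mu(s)^Tf(z)=u^TQ_0(s,z)u,\qquad f(z)=J(s,z)u.$$
Here $Q_0$ and $J$ are polynomial in $z$ of bounded degree and continuous in $s$. Moreover, $J(s,s)=Df(s)$, and $Q_0(s,s)$ is positive definite on $\ker Df(s)$. Define
$$Q_1:=J^TJ+\big(\|u\|^2I-uu^T\big)+\|f(z)\|^2I\succeq0.$$
Suppose $z\in\Delta$, $\xi\neq0$ and $\xi^TQ_1\xi=0$. Then $z\in\Omega$. Either $z=s$ and $\xi\in\ker Df(s)$, or $z\ne s$ and $\xi$ is parallel to $u$. In both cases $\xi^TQ_0\xi>0$.

By compactness, $Q:=Q_0+\gamma Q_1$ is positive definite on $\Omega\times\Delta$ for large $\gamma$. For $z\in\Omega$ we still have $\ell_s(z)=u^TQu$.

*Step 3: the lift.* Let $B_\alpha\ge0$ be the tensor Bernstein polynomials of degree $\nu$ on the box $\Delta$. For large $\nu$, expand $Q(s,z)=\sum_\alpha Q_\alpha(s)B_\alpha(z)$. The coefficients differ from the values of $Q$ at the grid points by $O(1/\nu)$, uniformly in $s$. We may therefore assume that all $Q_\alpha(s)\succ0$.

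Let $M$ have the blocks $B_\alpha vv^T$ with $v=(1,z)$, regarded as functions on $\Omega$. Impose the constraint that $\langle X,M\rangle=1-\langle x,c\rangle$ for some $x$, and put $\pi X=x$. Every feasible $X$ has $x\in K$. The identity
$$\ell_s=\sum_\alpha B_\alpha\,(z-s)^TQ_\alpha(s)(z-s)$$
provides a feasible point $X(s)$ over $x(s)$, continuous in $s$.

Let $\lambda\in\Lambda(X(s))$ vanish on the coordinates of $c$. By (b), $\lambda(B_\alpha v_l(z_i-s_i))=0$ for all $\alpha,l,i$. The $B_\alpha$ span the polynomials of degree at most $\nu$ in each variable. Hence $\lambda(\psi)=\lambda(1)\psi(s)$, first for every such polynomial $\psi$, and then for every entry $\psi$ of $M$.

Since $c(s)\ne0$, we get $\lambda=0$. By (a), each $X(s)$ is nondegenerate. Lemmas 2.2 and 2.4 now apply. □

## 4 Constraint Nondegeneracy and Chordal Graphs

Let $G$ be a graph on $\{1,\dots,n\}$. Let $\mathcal L_G\subset\mathcal S^n$ consist of the matrices supported on the diagonal and the edges of $G$, and let $\pi_G$ be the orthogonal projection onto $\mathcal L_G$. We identify a $G$-partial matrix with an element $A\in\mathcal L_G$. Its positive semidefinite completions form the set
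$$\mathcal C_A:=\{X\succeq0\mid\pi_G(X)=A\}.$$

**Theorem 4.1** *If $G$ has a chordless cycle of length $\ell\ge5$, then there is a $G$-partial matrix $A$ with a positive definite completion such that $\mathcal C_A$ has no nondegenerate lift.*

**Proof.** Let the cycle be $(1,\dots,\ell)$, with indices taken modulo $\ell$. Choose $u_1,\dots,u_\ell\in\mathbb R^2$ with $u_2=u_4$ and $d_i:=\det(u_i,u_{i+1})\ne0$ for all $i$. Let $X$ be the direct sum of their Gram matrix and $I_{n-\ell}$, and put $A=\pi_G(X)$.

Suppose $Z\in\mathcal L_G$ and $ZX=0$. Then $Z$ is supported on the cycle, and its $i$th row is a linear relation among $u_{i-1},u_i,u_{i+1}$. Each such relation is unique up to scale. By symmetry, $Z$ is a multiple of the solution $Y$ given by
$$Y_{i,i+1}=\frac1{d_i},\qquad Y_{ii}=-\frac{\det(u_{i-1},u_{i+1})}{d_{i-1}d_i}.$$
Since $Y_{33}=0\ne Y_{34}$, the matrix $Y$ is indefinite. The separation argument of Lemma 2.2 then shows that $A$ has a positive definite completion.

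A null vector of the cycle block of $Y$ is determined by two consecutive entries. Therefore $Y$ is nonsingular on $\ker X$, which has dimension $r=\ell-2\ge3$.

Identify $\{Z\in\mathcal S^n\mid ZX=0\}$ with $\mathcal S^r$. By the multiplier description in the proof of Lemma 2.3, the section of $-\mathcal N_{\mathcal C_A}(X)$ by this space is $D:=\mathcal S^r_++\mathbb RY$. By that lemma, it suffices to find a face of $D$ that is not exposed.

Because $Y$ is nonsingular and indefinite and $r\ge3$, there are vectors $v\neq0$ and $w$ with $v^TYv=v^TYw=0$ and $w^TYw\ne0$. Let
$$F:=\{P\succeq0\mid Pv=Pw=0\}+\mathbb RY.$$
Suppose $P_1+P_2=P+tY$, where $P_1,P_2,P\succeq0$ and $Pv=Pw=0$. Evaluating the quadratic forms at $v$ gives $P_1v=P_2v=0$. Then $tYv=0$, so $t=0$, and so $P_1w=P_2w=0$. Thus $F$ is a face of $D$.

A functional that is nonnegative on $D$ and zero on $F$ is given by a matrix $B\succeq0$ with range in $\operatorname{span}\{v,w\}$ and $\langle B,Y\rangle=0$. This forces $B$ to be a multiple of $vv^T$. Hence $B$ also vanishes on every $P\succeq0$ with $Pv=0\neq Pw$. Such a $P$ is not in $F$, because $Yv\neq0$. Therefore $F$ is not exposed. □

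The natural dual object detects all chordless cycles, including those of length four. The face used in the proof reflects the known fact that nonchordal completion problems can require more than one step of facial reduction [6, 26].

**Theorem 4.2** *The set $K_G:=\{X\in\mathcal L_G\mid X\succeq0,\ \operatorname{tr}X\le1\}$ has a nondegenerate lift if and only if $G$ is chordal.*

**Proof.** If $G$ is chordal, every positive semidefinite matrix in $\mathcal L_G$ is a sum of positive semidefinite matrices supported on maximal cliques [1]. Hence $K_G$ has a lift with one block per maximal clique, one slack block, and the single constraint that the total trace is one. The constraint matrix is the identity, so this lift is nondegenerate.

Now let $(1,\dots,\ell)$ be a chordless cycle with $\ell\ge4$. The normal cone of $K_G$ at $0$, within $\mathcal L_G$, is $-\pi_G(\mathcal S^n_+)$. We exhibit a face of $\pi_G(\mathcal S^n_+)$ that is not exposed. Let $U\subset\mathbb R^n$ be the plane
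$$x_1=x_2,\qquad x_4=\cdots=x_\ell=x_2+x_3,\qquad x_i=0\quad(i>\ell),$$
and let $F:=\pi_G(\{X\succeq0\mid\operatorname{range}X\subset U\})$.

Suppose $X$ is the Gram matrix of vectors $u_i$ and $\pi_G(X)\in F$. The specified entries give $u_1=u_2$, $u_4=\cdots=u_\ell$, and $u_i=0$ for $i>\ell$. Then $X_{24}=X_{1\ell}$, so $\|u_2+u_3-u_4\|^2$ is also determined by specified entries, and it vanishes. Hence $\operatorname{range}X\subset U$. It follows that $F$ is a face and that $e_3e_3^T\notin F$.

An exposing functional for $F$ would be a positive semidefinite $B\in\mathcal L_G$ with $BU=0$. Row 2 of this equation gives $B_{23}=0$, and row 3 then gives $B_{33}=0$. So $B$ also vanishes on $e_3e_3^T$, and $F$ is not exposed. Lemma 2.3 finishes the proof. □

Chordality is often used to replace one large block by many small ones [8]. Consider
$$T_G:=\{\pi_G(X)\mid X\succeq0,\ \operatorname{tr}X=1\}.$$
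Its defining lift is nondegenerate and has one block of order $n$. If $G$ is chordal with clique number $\omega$, the completion theorem of [10] gives another lift, with blocks of order at most $\omega$ and $O(n\omega^2)$ equations. For fixed $\omega$, the degeneracy of that lift is therefore $O(n)$. For connected $G$, this order cannot be improved.

**Theorem 4.3** *Let $G$ be connected with $n\ge2$ vertices. If $T_G$ has a lift of degeneracy $k$ whose blocks have order at most $\omega$, then*
$$(k+1)\,\frac{\omega(\omega+1)}2\ge2n-3.$$
*If $k=0$, then $\omega\ge n-1$.*

**Proof.** Number the vertices so that $H:=G-1$ is connected. The support function of $T_G$ on $\mathcal L_G$ is the largest eigenvalue. Hence $D:=\{c\in\mathcal L_H\mid c\succeq0\}$ is a linear section of $-\mathcal N_{T_G}(e_1e_1^T)$. Since $D$ spans $\mathcal L_H$, Lemma 2.3 gives
$$D=\{c\in\mathcal L_H\mid\text{there is }t\in\mathbb R^k\text{ with }M_j(c,t)\succeq0\text{ for all }j\},$$
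where the $M_j$ are linear and have order at most $\omega$. By Helly's theorem in $\mathbb R^k$, $D$ is the intersection of the convex cones $D_J$ obtained by keeping only a set $J$ of at most $k+1$ blocks.

Suppose the first inequality fails. Since $\dim\mathcal L_H\ge2n-3$, for each $J$ there is a nonzero $c_J\in\mathcal L_H$ with $M_j(c_J,0)=0$ for all $j\in J$. The cone $D_J$ is invariant under translation along $c_J$.

Let $v\in\mathbb R^{n-1}$ have no zero entry. A diagonal scaling of the Laplacian of $H$ gives a point of $D$ with kernel $\mathbb Rv$. The only supporting hyperplane of $D$ at this point is $\{c\mid v^Tcv=0\}$. The point lies on the boundary of some $D_J$, so this hyperplane supports $D_J$, and $v^Tc_Jv=0$.

Thus the zero sets of finitely many nonzero quadratic forms cover an open set. This is impossible, and the first claim follows.

Now let $k=0$. The polynomial $\det c$ is irreducible on $\mathcal L_H$. Indeed, a factorization would divide the diagonal variables between two factors. For an edge $ij$ joining the two classes, specialization would then factor $c_{ii}c_{jj}-c_{ij}^2$, which is irreducible.

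After common kernels are deleted, the nonzero polynomial $\prod_j\det M_j(c)$ vanishes on $\partial D$. This boundary contains an open piece of the smooth real locus of $\det c=0$. Hence $\det c$ divides some $\det M_j$, and that block has order at least $n-1$. □

## 5 Complexity Implications

Every polytope has a nondegenerate lift, namely a simplex with one coordinate for each vertex. We show that for many polytopes no smaller one exists.

Call two edges of a polytope *linked* if they are joined by a sequence of edges in which consecutive members lie in a common 3-cycle of its graph. Call the polytope *triangle-connected* if any two edges are linked. Chains of triangles are a classical tool for proving Minkowski indecomposability [23], and common neighbours also drive the bounds in [13]. We apply the idea to the multipliers.

**Theorem 5.1** *Let $K$ be a triangle-connected polytope of positive dimension. The least size of a nondegenerate lift of $K$ equals the number of vertices of $K$. The lower bound holds for every lift in which each vertex has at least one nondegenerate preimage.*

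**Proof.** We may assume that $K$ is full-dimensional. Every $c$ lies in the normal cone of a vertex. By Lemma 2.3, $c$ has a unique multiplier $Z(c)$, and on the normal cone of a vertex $v$ the map $Z$ agrees with a linear map $Z_v$.

If $v$ and $w$ are adjacent, the intersection of their normal cones spans $(v-w)^\perp$. Hence there is a matrix $H_{vw}$ with
$$Z_v(c)-Z_w(c)=\langle c,v-w\rangle H_{vw}.$$
Summing around a 3-cycle $u,v,w$ gives
$$\langle c,u-v\rangle(H_{uv}-H_{wu})+\langle c,v-w\rangle(H_{vw}-H_{wu})=0\qquad\text{for all }c.$$
Three vertices are never collinear, so the three matrices coincide. By triangle-connectedness, all $H_{vw}$ equal one matrix $H$.

The linear map $Z_0(c):=Z_v(c)-\langle c,v\rangle H$ is therefore independent of $v$, and
$$Z(c)=h(c)H+Z_0(c).$$
Adding this identity for $c$ and $-c$ shows that $H\succeq0$. Since $h$ is not linear, (2) gives $\langle H,X\rangle=1$ and $\langle Z_0(c),X\rangle=-\langle c,\pi X\rangle$ for all $X\in\mathcal C$. Together these facts yield
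$$\tau H+Z_0(c)\succeq0\quad\Longleftrightarrow\quad\tau\ge h(c).$$
Delete the common kernel of this pencil. Its determinant is then a nonzero polynomial of degree at most $N$ that vanishes wherever $\tau=h(c)$. It is divisible by $\tau-\langle c,v\rangle$ for every vertex $v$. Hence there are at most $N$ vertices. □

The next two examples use the standard descriptions of adjacency in [21]. Since the graph of a polytope is connected, it suffices to link the edges at each vertex.

**Example 5.2** (Assignments and matchings) Two perfect matchings of $K_{n,n}$, or of $K_{2n}$, are adjacent exactly when their symmetric difference is a single cycle. The edges of the polytope at a matching $P$ thus correspond to $P$-alternating cycles.

An alternating cycle of length at least six can be shortened by a chord so that the two resulting matchings differ on a 4-cycle. Two alternating 4-cycles with a common edge of $P$ give matchings that differ on at most six vertices, and these are adjacent. So all edges at $P$ are linked.

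For $n\ge2$, the least sizes of nondegenerate lifts are therefore $n!$ for $K_{n,n}$ and $(2n-1)!!$ for $K_{2n}$. The usual formulation of the assignment problem has size $n^2$.

**Example 5.3** (Matroids) In a matroid base polytope, the edges at a basis $B$ correspond to the exchanges $B-e+f$. Two exchanges that share an element lie in a common 3-cycle. The bipartite graph of exchanges at $B$ is connected when the matroid is connected.

For a connected matroid, the least size of a nondegenerate lift is therefore the number of bases. For the spanning tree polytope of $K_n$, $n\ge3$, it is $n^{n-2}$.

**Example 5.4** (Sums of eigenvalues) Let $1\le k<n$ and
$$K=\{X\in\mathcal S^n\mid0\preceq X\preceq I,\ \operatorname{tr}X=k\}.$$
This is the convex hull of the rank-$k$ orthogonal projections, and $h(c)$ is the sum of the $k$ largest eigenvalues of $c$.

Taking diagonals maps $K$ onto the base polytope of a uniform matroid, so every nondegenerate lift has size at least $\binom nk$. Conversely, $h(c)$ is the largest eigenvalue of the $k$th additive compound of $c$. Thus $K$ is a linear image of the positive semidefinite matrices of trace one and order $\binom nk$, and the bound is attained.

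The usual lift, given by $X+Y=I$ and $\operatorname{tr}X=k$, has size $2n$ and degeneracy one. So a single dimension of degeneracy can separate linear size from exponential size.

One can always perturb $b$ to make a lift nondegenerate, at the cost of changing $K$ slightly. Our last result shows that the gain can be very small.

Consider a lift with $\mathcal C$ bounded. After a congruence, we may assume that $I$ maximizes the determinant on $\mathcal C$. Then $I\in\operatorname{range}\mathcal A^*$, so $\operatorname{tr}X=N$ on $\mathcal C$. In this normalization, define the *modulus of nondegeneracy*
$$\sigma:=\min\big\{\|ZX^{1/2}\|\ \big|\ X\in\mathcal C,\ Z\in\operatorname{range}\mathcal A^*,\ \|Z\|_2=1\big\}.$$
It is positive exactly when the lift is nondegenerate.

**Theorem 5.5** *Let $P=\{(x,\tau)\in\mathbb R^{d+1}\mid\|x\|_\infty\le\tau\le1\}$ and $0\le\varepsilon\le1/4$. Suppose $P\subset K\subset P+[-\varepsilon,\varepsilon]^{d+1}$. Then every bounded lift of $K$ satisfies*
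$$N\ge e^{d/11}\qquad\text{or}\qquad\sigma\le10N\sqrt\varepsilon.$$

**Proof.** Let $Z_0$ and $Z_i^\pm$ be multipliers for $(0,-1)$ and $(\pm e_i,-1)$. The corresponding values of $h$ lie in $[0,\varepsilon]$ and $[0,2\varepsilon]$. By (2) at $I$, each of these multipliers has trace at most $3$.

Choose $X\in\mathcal C$ with $\pi X=0$. Each of these multipliers $Z$ then satisfies $\|ZX^{1/2}\|^2\le3\langle Z,X\rangle\le6\varepsilon$. The matrix $R_i:=Z_i^++Z_i^--2Z_0$ lies in the range of $\mathcal A^*$, so $\sigma\|R_i\|_2\le4\sqrt{6\varepsilon}$.

Suppose $\sigma>10N\sqrt\varepsilon$. Then $\|R_i\|_2\le1/N$. Put
$$G_i:=\tfrac12(Z_i^+-Z_i^-),\qquad H:=Z_0+\tfrac1{2N}I.$$
Since $Z_0\pm G_i=Z_i^\pm-R_i/2$, the matrices $\widetilde G_i:=H^{-1/2}G_iH^{-1/2}$ have spectral norm at most one.

For $s\in\{\pm1\}^d$, choose $X_s\in\mathcal C$ with $\pi X_s=(-s,1)$. By (2), $s_i\langle G_i,X_s\rangle\ge3/4$ and $\langle H,X_s\rangle\le7/4$. Hence
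$$\lambda_{\max}\Big(\sum_is_i\widetilde G_i\Big)\ge\frac{3d}7\qquad\text{for every }s.$$
For uniformly random signs, the expectation of the left side is at most $\sqrt{2d\log N}$ [27, Thm. 4.6.1]. Thus $\log N\ge9d/98>d/11$. □

## 6 Conclusion

A failure of constraint nondegeneracy, unlike a failure of the Slater condition, can be a property of the feasible set itself. It can be forced by the growth of the support function or by the faces of a normal cone. When it can be removed, the cost may be one large block or an exponential increase in size. For such feasible sets, a convergence analysis covering all linear objectives cannot obtain nondegeneracy from an exact and economical reformulation.

We have not characterized all convex sets that have a nondegenerate lift. Two more specific questions also remain open. One is the exact value of $\delta(K)$ for $\ell_p$-balls with $p<4/3$ and $d\ge3$. The other is which nonchordal graphs, all of whose chordless cycles have length four, satisfy the conclusion of Theorem 4.1.

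## References

[1] J. Agler, J.W. Helton, S. McCullough, and L. Rodman, *Positive semidefinite matrices with a given sparsity pattern*, Linear Algebra Appl. 107 (1988), pp. 101–149.

[2] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming 77 (1997), pp. 111–128.

[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] Z.X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim. 19 (2008), pp. 370–396.

[6] D. Drusvyatskiy, G. Pataki, and H. Wolkowicz, *Coordinate shadows of semidefinite and Euclidean distance matrices*, SIAM J. Optim. 25 (2015), pp. 1160–1178.

[7] D. Drusvyatskiy and H. Wolkowicz, *The many faces of degeneracy in conic optimization*, Found. Trends Optim. 3 (2017), pp. 77–170.

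[8] M. Fukuda, M. Kojima, K. Murota, and K. Nakata, *Exploiting sparsity in semidefinite programming via matrix completion I: General framework*, SIAM J. Optim. 11 (2001), pp. 647–674.

[9] J. Gouveia, P.A. Parrilo, and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. 38 (2013), pp. 248–264.

[10] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl. 58 (1984), pp. 109–124.

[11] J.W. Helton and J. Nie, *Semidefinite representation of convex sets*, Math. Programming 122 (2010), pp. 21–64.

[12] H. Im, W.L. Jung, D. Torregrosa-Belén, and H. Wolkowicz, *Projection, degeneracy, and singularity degree for spectrahedra*, arXiv:2407.06408.

[13] V. Kaibel and M. Walter, *Simple extensions of polytopes*, Math. Programming 154 (2015), pp. 381–406.

[14] H.-D. Qi, *Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming*, Linear Algebra Appl. 430 (2009), pp. 1151–1164.

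[15] H.-D. Qi and D. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl. 28 (2006), pp. 360–385.

[16] A.U. Raghunathan and A.V. Knyazev, *Degeneracy in maximal clique decomposition for semidefinite programs*, Proc. American Control Conference, 2016.

[17] M. Ramana and A.J. Goldman, *Some geometric results in semidefinite programming*, J. Global Optim. 7 (1995), pp. 33–50.

[18] C. Scheiderer, *Semidefinite representation for convex hulls of real algebraic curves*, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 1–25.

[19] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 26–44.

[20] C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, preprint, 2025.

[21] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[22] Y. Sekiguchi and S. Tanigawa, *Matrix completion discriminants*, arXiv:2610.21341.

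[23] G.C. Shephard, *Decomposable convex polyhedra*, Mathematika 10 (1963), pp. 89–95.

[24] J.F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim. 10 (2000), pp. 1228–1248.

[25] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res. 31 (2006), pp. 761–776.

[26] S. Tanigawa, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim. 27 (2017), pp. 986–1009.

[27] J.A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015), pp. 1–230.
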